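\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rms}{\mathrm{rms}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}

\begin{document}

\title{A Short Convergence Proof for Cooperative Edge-Based Federated Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Cooperative edge-based federated averaging (CE-FedAvg) combines local SGD on devices, periodic averaging inside clusters, and gossip among edge servers. Zhang, Gao, Guo and Gong gave a non-convex convergence bound for it in which intra-cluster and inter-cluster heterogeneity are charged to different aggregation periods. However, their proof couples two error sequences and runs through sixteen lemmas. This paper derives the same bound, with the same constants and learning rates, from the standard descent inequality and one induction. The argument tracks a single error, the root-mean-square distance of the devices from their average, and bounds it at every iteration. It also gives smaller constants under a weaker learning-rate condition. The original proof implicitly requires clusters of equal size, and we show that the bound is false otherwise for every admissible symmetric mixing matrix. Our proof covers the equal-size case, and also arbitrary sizes when the gossip weights reflect them.
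\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Federated learning (FL) trains a shared model on data that stay on the participating devices \cite{mcmahan}. At the mobile edge, one server reaches only a small part of those devices, so it is natural to let several servers cooperate. In the CE-FedAvg algorithm of Zhang et al.\ \cite{zhang}, each server averages the models in its own cluster every $\tau$ iterations, and the servers gossip with one another every $q\tau$ iterations.

The main theorem of \cite{zhang} explains the value of the frequent, inexpensive averaging step. Heterogeneity inside a cluster enters the convergence bound with a factor $\tau^2$, and only heterogeneity between clusters pays the larger factor $q^2\tau^2$. The proof, however, is long. It compares each device with its cluster average and each cluster average with the global average. The two resulting errors are coupled. They are expanded into eight auxiliary terms, with cross products between global rounds, and the terms are then summed over three time indices.

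In light of this, we give a proof that uses only one error. The key idea is to evaluate all local gradients at the \emph{global} average model. At this common point, the two kinds of heterogeneity lie in orthogonal subspaces, and the mixing matrices damp each subspace at its own rate. The cost of moving the gradients to that point is at most the smoothness constant times the error being estimated, so an induction absorbs it.

The contributions are as follows:
\begin{itemize}
\item We give a self-contained proof of \cite[Theorem~1]{zhang} from two short lemmas. It needs no coupled recursions, no estimates of cross products between rounds, and no exchange of sums over time.
\item The same proof bounds the consensus error at every iteration, allows a larger learning rate, and lowers three terms of the bound.
\item We determine the scope of the original statement. With the symmetric mixing matrix assumed there, the bound holds for all admissible losses if and only if the clusters have equal size. With size-weighted mixing, it holds for all cluster sizes.
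\end{itemize}

\section{Related Works}

\begin{table}[t]
\centering
\caption{Comparison of the two proofs. Here $\rho=\zeta^\pi$ and $\Omega_2\ge(1-\rho)^{-2}$.}
\label{tab:comparison}
\begin{tabular}{lcc}
\toprule
 & Zhang et al.\ \cite{zhang} & This paper\\
\midrule
Error sequences & two, coupled & one\\
Cross products between rounds & expanded and estimated & not needed\\
Consensus estimate & averaged over time & at every iteration\\
Largest allowed value of $\eta Lq\tau$ & $1/(2\sqrt{2\Omega_2})$ & $(1-\rho)/2$\\
\bottomrule
\end{tabular}
\end{table}

Several works analyze FL with multiple servers. Castiglia et al.\ \cite{castiglia} studied gossip among servers for IID data, extending the matrix analysis of Wang and Joshi \cite{wangjoshi}. Sun et al.\ \cite{sun} allowed non-IID data, but measured heterogeneity by one global constant. Both \cite{castiglia} and \cite{sun} use mixing matrices adapted to the cluster weights, as we do. Wang et al.\ \cite{wang} introduced the two divergences used below and obtained a bound of the same shape, but only for exact global averaging. Zhang et al.\ \cite{zhang} combined gossip with the two divergences, and their bound is reused in \cite{gao}. Theirs is the closest work and the only proof of this bound that we know. Table~\ref{tab:comparison} compares it with ours. The general theory of Koloskova et al.\ \cite{koloskova} covers time-varying mixing, but it has one mixing window and one heterogeneity level, so it does not separate the two periods. Alghunaim \cite{alghunaim} recently avoided window expansions by means of a time-varying norm, for gradient tracking with convex losses.

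Our tools are all known. The descent inequality and the unrolled matrix recursion are standard \cite{lian,wangjoshi}. Yuan et al.\ \cite{yuan} bound the deviation from the mean uniformly in time by a geometric series, given a bound on the gradients. Absorbing a feedback term is the small-gain principle, used in distributed optimization by Nedi\'c et al.\ \cite{nedic}. Measuring the effect of independent noise by the Frobenius norm of the mixing matrix is the key step of Takezawa et al.\ \cite{takezawa}. What we add is a way to combine these tools that removes the intermediate comparison with cluster averages and still keeps the two periods separate.

\section{System Model and Problem Formulation}

We keep the setting of \cite{zhang}. There are $n$ devices, partitioned into clusters $\mathcal S_1,\dots,\mathcal S_m$ of sizes $n_1,\dots,n_m$. Device $k$ has a loss $F_k:\R^d\to\R$. The cluster objectives and the global objective are
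\[
f_i=\frac1{n_i}\sum_{k\in\mathcal S_i}F_k,
\qquad
F=\frac1n\sum_{k=1}^nF_k .
\]

CE-FedAvg has a learning rate $\eta>0$, positive integer parameters $\tau,q,\pi$, and an $m\times m$ mixing matrix $H$ supported on the links and the diagonal of the server graph. All devices start from one model $x_0$, as in the proofs of \cite{zhang}, where the initial value is written $F(x_1)$. Iteration $t=0,1,\dots$ has three stages.
\begin{enumerate}
\item Device $k$ replaces its model $x_t^{(k)}$ by $x_t^{(k)}-\eta g_t^{(k)}$, where $g_t^{(k)}$ is a stochastic gradient.
\item If $\tau$ divides $t+1$, server $i$ computes the average $y^{(i)}$ of the models in $\mathcal S_i$. If $q\tau$ also divides $t+1$, the servers then repeat the gossip step $y^{(i)}\gets\sum_jH_{j,i}\,y^{(j)}$ a total of $\pi$ times.
\item If $\tau$ divides $t+1$, every device in $\mathcal S_i$ adopts $y^{(i)}$.
\end{enumerate}

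We write $\|\cdot\|$, $\|\cdot\|_\Fr$ and $\|\cdot\|_\op$ for the Euclidean, Frobenius and operator norms. For a random $d\times n$ matrix $Y$, let
\[
\|Y\|_\rms=\Big(\frac1n\,\E\|Y\|_\Fr^2\Big)^{1/2}.
\]
This norm comes from an inner product, and $\|YM\|_\rms\le\|Y\|_\rms\|M\|_\op$ for every deterministic $n\times n$ matrix $M$.

\section{Convergence Analysis of CE-FedAvg}

We first list the assumptions and put the algorithm in matrix form. We then prove the convergence bound and discuss its scope.

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{a:smooth}
Every gradient $\nabla F_k$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Gradient Noise]\label{a:noise}
Given the history before iteration $t$, the vectors $\xi_t^{(k)}=g_t^{(k)}-\nabla F_k(x_t^{(k)})$, $k=1,\dots,n$, are independent, have mean zero, and have second moment at most $\sigma^2$.
\end{assumption}

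\begin{assumption}[Lower Bound]\label{a:lower}
$F\ge F_{\inf}$ for some constant $F_{\inf}$.
\end{assumption}

\begin{assumption}[Mixing Matrix]\label{a:mix}
The entries of $H$ are nonnegative, its columns sum to one, and $n_jH_{i,j}=n_iH_{j,i}$ for all $i,j$. Its eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_m$ satisfy $\zeta:=\max_{i\ge2}|\lambda_i|<1$, with $\zeta=0$ if $m=1$.
\end{assumption}

\begin{assumption}[Intra-Cluster Divergence]\label{a:intra}
$\frac1{n_i}\sum_{k\in\mathcal S_i}\|\nabla F_k(x)-\nabla f_i(x)\|^2\le\epsilon_i^2$ for all $i$ and $x$.
\end{assumption}

\begin{assumption}[Inter-Cluster Divergence]\label{a:inter}
$\sum_{i=1}^m\frac{n_i}n\|\nabla f_i(x)-\nabla F(x)\|^2\le\epsilon^2$ for all $x$.
\end{assumption}

These are the hypotheses of \cite{zhang}, with its independent sampling made explicit and with one adjustment in Assumption~\ref{a:mix}. That paper takes $H$ symmetric, and its Section~5.2 also uses that gossip preserves the average over devices. Both properties hold together only when the clusters have equal size. In that case Assumption~\ref{a:mix} says exactly that $H$ is symmetric and doubly stochastic with $\zeta<1$. Proposition~\ref{p:unequal} shows that the remaining case, symmetric $H$ with unequal sizes, must be excluded.

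\subsection{Update Rule for CE-FedAvg Algorithm}

Let $X_t$ and $G_t$ be the $d\times n$ matrices with columns $x_t^{(k)}$ and $g_t^{(k)}$. Let $B\in\{0,1\}^{m\times n}$ be the cluster membership matrix, let $C=\mathrm{diag}(1/n_1,\dots,1/n_m)$, and put
\[
A=\one\one^\top/n,\qquad V=B^\top CB,\qquad Z=B^\top CH^\pi B,\qquad \rho=\zeta^\pi .
\]
The algorithm reads
\begin{equation}\label{e:update}
X_{t+1}=(X_t-\eta G_t)W_t,\qquad
W_t=\begin{cases}
Z,& q\tau\mid t+1,\\
V,& \tau\mid t+1\text{ and }q\tau\nmid t+1,\\
I,&\text{otherwise.}
\end{cases}
\end{equation}

The matrix $V$ is the orthogonal projection onto the vectors that are constant on each cluster. These are the row vectors $yB$. The matrix $Z$ is symmetric because $CH$ is symmetric. It vanishes on the kernel of $V$, and $(yB)Z=(yH^\pi)B$ because $BB^\top C=I$. Thus $Z$ acts as $H^\pi$ on the range of $V$, and in particular it fixes $\one$. Therefore $\R^n$ is the orthogonal sum of three subspaces that are invariant under every $W_t$:
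\begin{equation}\label{e:spaces}
\begin{array}{cccc}
\text{projection}&\text{dimension}&\text{action of }V&\text{action of }Z\\ \hline
A&1&\text{identity}&\text{identity}\\
V-A&m-1&\text{identity}&\text{operator norm}\le\rho\\
I-V&n-m&0&0
\end{array}
\end{equation}

Define the average model and the consensus error by
\[
u_t=X_t\one/n,\qquad \delta_t=\|X_t(I-A)\|_\rms .
\]
We split the stochastic gradients around $u_t$ as $G_t=N_t+J_t+D_t$, where the $k$-th columns of the three parts are
\[
N_t:\ \xi_t^{(k)},\qquad
J_t:\ \nabla F_k(u_t),\qquad
D_t:\ \nabla F_k(x_t^{(k)})-\nabla F_k(u_t).
\]
All iterates have finite second moments, by induction from Assumptions~\ref{a:smooth} and~\ref{a:noise}, so the expectations below are finite.

Each part is controlled directly by the assumptions. For $k\in\mathcal S_i$, the $k$-th columns of $J_tV$ and $J_tA$ are $\nabla f_i(u_t)$ and $\nabla F(u_t)$. With $\bar\epsilon^{\,2}=\sum_i\frac{n_i}n\epsilon_i^2$, Assumptions~\ref{a:smooth}, \ref{a:intra} and~\ref{a:inter} therefore give
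\begin{equation}\label{e:parts}
\|D_t\|_\rms\le L\delta_t,\qquad
\|J_t(I-V)\|_\rms\le\bar\epsilon,\qquad
\|J_t(V-A)\|_\rms\le\epsilon .
\end{equation}
By Assumption~\ref{a:noise}, $\E\langle\xi_s^{(k)},\xi_{s'}^{(k')}\rangle=0$ whenever $(s,k)\ne(s',k')$. Hence, for deterministic $n\times n$ matrices $M_s$ with rows $M_s^{(k)}$,
\begin{equation}\label{e:noise}
\Big\|\sum_sN_sM_s\Big\|_\rms^2
=\frac1n\sum_{s,k}\E\|\xi_s^{(k)}\|^2\,\|M_s^{(k)}\|^2
\le\frac{\sigma^2}n\sum_s\|M_s\|_\Fr^2 .
\end{equation}

\subsection{Convergence Results}

The first lemma is the usual reduction to the consensus error \cite{lian,wangjoshi}. We include its proof for completeness.

\begin{lemma}[Descent]\label{l:descent}
Under Assumptions~\ref{a:smooth}--\ref{a:mix}, if $\eta\le1/L$, then for every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(u_t)\|^2
\le\frac{2(F(x_0)-F_{\inf})}{\eta T}+\frac{\eta L\sigma^2}n+\frac{L^2}T\sum_{t=0}^{T-1}\delta_t^2 .
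\]
\end{lemma}

\begin{IEEEproof}
Put $h_t=\nabla F(u_t)+D_t\one/n$. Since $W_t\one=\one$, we have $u_{t+1}=u_t-\eta h_t-\eta N_t\one/n$. Given the history, $N_t\one/n$ has mean zero and second moment at most $\sigma^2/n$. The $L$-smoothness of $F$ and $\eta L\le1$ give
\begin{align*}
\E F(u_{t+1})-\E F(u_t)
&\le-\eta\,\E\langle\nabla F(u_t),h_t\rangle+\frac\eta2\E\|h_t\|^2+\frac{\eta^2L\sigma^2}{2n}\\
&=-\frac\eta2\E\|\nabla F(u_t)\|^2+\frac\eta2\E\|D_t\one/n\|^2+\frac{\eta^2L\sigma^2}{2n}.
\end{align*}
By Jensen's inequality and \eqref{e:parts}, $\E\|D_t\one/n\|^2\le\|D_t\|_\rms^2\le L^2\delta_t^2$. Sum over $t<T$, use $F\ge F_{\inf}$, and divide by $\eta T/2$.
\end{IEEEproof}

It remains to bound $\delta_t$. Define nonnegative constants $\kappa,\alpha,\beta$ by
\[
\kappa=\frac{q\tau}{1-\rho},\qquad
\alpha^2=\frac{\sigma^2}n\Big((n-m)\tau+\frac{(m-1)q\tau}{1-\rho^2}\Big),\qquad
\beta^2=\tau^2\bar\epsilon^{\,2}+\kappa^2\epsilon^2 .
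\]

\begin{lemma}[Bounded consensus error]\label{l:consensus}
Under Assumptions~\ref{a:smooth}--\ref{a:inter}, if $\eta L\kappa\le1/2$, then $\delta_t\le2\eta(\alpha+\beta)$ for every $t\ge0$.
\end{lemma}

\begin{IEEEproof}
We use induction on $t$, starting from $\delta_0=0$. Fix $t\ge1$ and assume the claim for all $s<t$. All sums below run over $0\le s<t$. Since the columns of $X_0$ are equal, unrolling \eqref{e:update} gives
\begin{equation}\label{e:unroll}
X_t(I-A)=-\eta\sum_s(N_s+J_s+D_s)\Psi_s,\qquad
\Psi_s=W_s\cdots W_{t-1}(I-A).
\end{equation}
Let $l_s$ be the number of multiples of $q\tau$ in $\{s+1,\dots,t\}$. Let $\chi_s=1$ if this set contains no multiple of $\tau$, and $\chi_s=0$ otherwise. By \eqref{e:spaces},
\[
\Psi_s=\chi_s(I-V)+(V-A)Z^{l_s},\qquad \|(V-A)Z^{l_s}\|_\op\le\rho^{l_s},
\]
with the convention $0^0=1$. The two summands act on orthogonal subspaces, and $\chi_s=1$ forces $l_s=0$. Hence
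\[
\|\Psi_s\|_\op\le\rho^{l_s},\qquad
\|\Psi_s\|_\Fr^2\le(n-m)\chi_s+(m-1)\rho^{2l_s}.
\]
At most $\tau$ indices $s$ have $\chi_s=1$, and $l_s$ takes each value at most $q\tau$ times. Thus
\begin{equation}\label{e:count}
\sum_s\chi_s\le\tau,\qquad
\sum_s\rho^{l_s}\le\kappa,\qquad
\sum_s\rho^{2l_s}\le\frac{q\tau}{1-\rho^2}.
\end{equation}

We can now bound the three parts of \eqref{e:unroll}. For the noise, \eqref{e:noise} and \eqref{e:count} give
\[
\Big\|\sum_sN_s\Psi_s\Big\|_\rms^2\le\frac{\sigma^2}n\sum_s\|\Psi_s\|_\Fr^2\le\alpha^2 .
\]
For the heterogeneity, orthogonality of the two subspaces, followed by the triangle inequality with \eqref{e:parts} and \eqref{e:count}, gives
\[
\Big\|\sum_sJ_s\Psi_s\Big\|_\rms^2
=\Big\|\sum_s\chi_sJ_s(I-V)\Big\|_\rms^2+\Big\|\sum_sJ_s(V-A)Z^{l_s}\Big\|_\rms^2
\le(\tau\bar\epsilon)^2+(\kappa\epsilon)^2=\beta^2 .
\]
For the remainder, \eqref{e:parts} and the induction hypothesis give
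\[
\Big\|\sum_sD_s\Psi_s\Big\|_\rms\le\sum_s\rho^{l_s}L\delta_s\le\kappa L\cdot2\eta(\alpha+\beta)\le\alpha+\beta .
\]
Adding the three norms in \eqref{e:unroll} yields $\delta_t\le2\eta(\alpha+\beta)$.
\end{IEEEproof}

The two lemmas give the main theorem of \cite{zhang}. Its constants are
\[
\Omega_1=\frac{\rho^2}{1-\rho^2},\qquad
\Omega_2=\frac1{1-\rho^2}+\frac2{1-\rho}+\frac\rho{(1-\rho)^2}.
\]

\begin{theorem}[Convergence of CE-FedAvg]\label{t:main}
Suppose that Assumptions~\ref{a:smooth}--\ref{a:inter} hold and
\begin{equation}\label{e:rate}
\eta\le\min\Big\{\frac1{2L\tau},\ \frac1{2\sqrt{2\Omega_2}\,Lq\tau}\Big\}.
\end{equation}
Then, for every $T\ge1$,
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(u_t)\|^2
\le{}&\frac{2(F(x_0)-F_{\inf})}{\eta T}+\frac{\eta L\sigma^2}n\notag\\
&+8\eta^2L^2\Big(\Omega_1q\tau+\frac{m-1}nq\tau\Big)\sigma^2+16\eta^2L^2q^2\tau^2\Omega_2\epsilon^2\notag\\
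&+8\frac{n-m}n\eta^2L^2\tau\sigma^2+16\eta^2L^2\tau^2\sum_{i=1}^m\frac{n_i}n\epsilon_i^2 .\label{e:main}
\end{align}
\end{theorem}

\begin{IEEEproof}
We have $\Omega_2\ge(2-\rho)/(1-\rho)^2\ge(1-\rho)^{-2}$, so $\kappa^2\le q^2\tau^2\Omega_2$. Thus \eqref{e:rate} implies $\eta L\kappa\le1/2$, which in turn implies $\eta\le1/L$. Lemma~\ref{l:consensus} gives $\delta_t^2\le8\eta^2(\alpha^2+\beta^2)$, and Lemma~\ref{l:descent} becomes
\begin{equation}\label{e:sharp}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(u_t)\|^2
\le\frac{2(F(x_0)-F_{\inf})}{\eta T}+\frac{\eta L\sigma^2}n+8\eta^2L^2(\alpha^2+\beta^2).
\end{equation}
Finally, $1/(1-\rho^2)=1+\Omega_1$ and $(m-1)/n\le1$, so
\[
\alpha^2\le\frac{n-m}n\tau\sigma^2+\Big(\Omega_1+\frac{m-1}n\Big)q\tau\sigma^2,
\qquad
\beta^2\le\tau^2\bar\epsilon^{\,2}+q^2\tau^2\Omega_2\epsilon^2 .
\]
Substituting these into \eqref{e:sharp} proves \eqref{e:main}.
\end{IEEEproof}

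Inequality \eqref{e:sharp} used only $\eta L\kappa\le1/2$. Inserting the usual learning rate gives an explicit form of \cite[Corollary~1]{zhang}.

\begin{corollary}
Under Assumptions~\ref{a:smooth}--\ref{a:inter}, if $T\ge4n\kappa^2$ and $\eta=\frac1L\sqrt{n/T}$, then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(u_t)\|^2
\le\frac{2L(F(x_0)-F_{\inf})+\sigma^2}{\sqrt{nT}}+\frac{8n(\alpha^2+\beta^2)}T .
\]
\end{corollary}

\subsection{Discussions}

Nothing in this subsection is needed for the proof of Theorem~\ref{t:main}.

\begin{remark}[\textbf{Comparison with the original bound}]
Inequality \eqref{e:sharp} holds for all $\eta\le(1-\zeta^\pi)/(2Lq\tau)$, a range at least $\sqrt2$ times as long as \eqref{e:rate}. Compared with \eqref{e:main}, it multiplies the $\Omega_1$ term by $(m-1)/n$, replaces both factors $16$ by $8$, and replaces $\Omega_2$ by $(1-\zeta^\pi)^{-2}$. One error sequence suffices because the shorter period $\tau$ matters only in the source terms $\alpha$ and $\beta$. The feedback term $D_t$ can be charged entirely to the longer time scale $\kappa$, since \eqref{e:rate} already makes $\eta L\kappa$ small.
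\end{remark}

\begin{remark}[\textbf{Effect of unequal cluster sizes}]
A symmetric $H$ gives every cluster the same weight, whereas $F$ gives cluster $i$ the weight $n_i/n$. When the sizes differ, this mismatch leaves a bias that does not vanish with the learning rate, as the next proposition shows.
\end{remark}

\begin{proposition}\label{p:unequal}
Suppose that $n_1,\dots,n_m$ are not all equal, and let $H$ be any symmetric doubly stochastic matrix with $\zeta<1$. For all $\tau,q,\pi$, there are losses satisfying Assumptions~\ref{a:smooth}--\ref{a:lower}, \ref{a:intra} and~\ref{a:inter} for which \eqref{e:main} fails for some $T$ and some $\eta$ obeying \eqref{e:rate}.
\end{proposition}

\begin{IEEEproof}
Let $a$ be the row vector with entries $a_i=n_i-n/m$, so that $a\ne0$ and $a\one=0$. Take $d=1$, $x_0=0$, exact gradients, and $F_k(x)=\frac12(x-a_i)^2$ for $k\in\mathcal S_i$. Then $F'(x)=x-\mu$, where $\mu=\frac1n\sum_in_ia_i=\|a\|^2/n>0$. The listed assumptions hold with $L=1$, $\sigma=\epsilon_i=F_{\inf}=0$, and $\epsilon^2=\sum_i\frac{n_i}n(a_i-\mu)^2$.

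The devices of a cluster always hold the same model. The row vector $y_t\in\R^m$ of these models is updated to $(1-\eta)y_t+\eta a$ at each iteration, and is then multiplied by $H^\pi$ if $q\tau\mid t+1$. With $l_s$ as in the proof of Lemma~\ref{l:consensus},
\[
y_t=\eta\sum_{s<t}(1-\eta)^{t-1-s}\,aH^{\pi l_s}.
\]
Since $H$ is symmetric and $a\one=0$, we have $\|aH^{\pi l}\|\le\rho^l\|a\|$. For $\eta\le1$, \eqref{e:count} now gives $|u_t|\le\|y_t\|\le\eta\kappa\|a\|$ for all $t$. Put $\eta=T^{-1/2}$ and let $T\to\infty$ through multiples of $q\tau$. Condition \eqref{e:rate} eventually holds. The left side of \eqref{e:main} tends to $\mu^2>0$, while the right side tends to $0$.
\end{IEEEproof}

Assumption~\ref{a:mix} can be met on any connected server graph and for any cluster sizes. For example, take the Metropolis--Hastings weights $H_{j,i}=\frac1m\min\{1,n_j/n_i\}$ for neighbors $j\ne i$, and choose the diagonal so that the columns sum to one. Then $n_iH_{j,i}=\frac1m\min\{n_i,n_j\}=n_jH_{i,j}$ on every link. The matrix is irreducible with a positive diagonal, so $\zeta<1$ by the Perron--Frobenius theorem.

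\section{Conclusion}

We proved the convergence bound for CE-FedAvg from one descent inequality and one induction on the consensus error. Splitting the gradients at the global average lets orthogonality separate the two aggregation periods, which removes the coupled estimates of the original proof. The bound holds as originally stated for clusters of equal size. For unequal sizes it fails with symmetric gossip and holds unchanged with size-weighted gossip.

\end{document}
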